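# How Far Can a "Fair" Algorithm Backfire?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm that must give two groups equal opportunity may invest less in its screening algorithm and end up accepting fewer qualified members of the protected group. Fu, Aseri, Singh and Srinivasan established this possibility for a single firm. A law, however, binds firms of many sizes. We ask how large the loss can be across an industry, and whether a regulator can bound it in advance. We allow general score distributions and learning costs, all unknown to the regulator. The current true positive rates of smaller firms put a floor under each firm's rate after the mandate, and we find the best possible floor. For an industry with average true positive rate gap $G$, in which log firm size has density at most $1/\Lambda$, the protected group's gross loss $H$ obeys $e^{\Lambda H}-1-\Lambda H\le\Lambda G$. Hence $H\le\sqrt{2G/\Lambda}$ and $H\le\log(1+\Lambda)/\Lambda$. All three bounds are asymptotically sharp. For uniformly distributed scores, we find the exact worst case for every distribution of firm sizes.

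*Key words:* Equal Opportunity, Endogenous Learning, Firm Size, Revealed Preference

## 1. Introduction

Lenders, employers and insurers screen applicants with algorithms that often work better for some demographic groups than for others. One proposed remedy is *equal opportunity*, which requires qualified applicants from each group to be accepted at the same rate (Hardt et al. 2016). Fu et al. (2022) identify a difficulty with this remedy. Accuracy is costly, and the requirement can lower its return. The firm may then learn so much less that the protected group's *coverage rate*, the share of its qualified members who are accepted, goes down.

This finding leaves a legislator with a question of magnitude. Fu et al. derive their condition for harm from uniform scores and a particular cost function. A regulator rarely knows either, and cannot audit the cheaper algorithms that a firm might switch to. It can, however, audit the algorithms that other firms use today. This paper determines what those audits imply.

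### 1.1. One Bank versus Two

Consider a bank that approves 75% of protected non-defaulters and 85% of regular non-defaulters. These numbers guarantee nothing about its response to a mandate. If its algorithm barely pays for itself, the bank may stop lending.

Now suppose that a second bank, one fifth as large, has access to the same technology and approves 60% and 70%. We will show that the first bank must then approve at least 57.5% of both groups under equal opportunity, and that no higher figure can be guaranteed. The calculation uses only the four rates and the size ratio. The small bank has revealed that an algorithm with 60% protected coverage is worth its cost at a small scale. At five times that scale, the cost of closing a ten-point gap cannot justify retreating much further.

### 1.2. Main Results Synopsis

First, **current coverage rates determine a sharp floor on every firm's coverage under equal opportunity** (Theorems 1 and 2). The reason is that a single unobserved quantity, the marginal profit on regular candidates, bounds both the cost of compliance from above and the cost of retreat from below. It cancels when the two are compared.

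Second, **dispersion in firm size limits the total harm, whatever the cost of learning** (Theorems 3 and 4). A mandate can hurt the applicants of one firm badly, but it cannot do so over a wide range of sizes. The worst-case loss is asymptotically $(\log\Lambda)/\Lambda$.

Third, **with uniform scores, the worst technology is a single take-it-or-leave-it algorithm** (Theorem 5). This gives the exact worst case for every size distribution. If sizes follow Zipf's law over four orders of magnitude, the loss is below four percentage points.

### 1.3. Contributions

Earlier work shows that a fairness intervention can backfire through investment (Fu et al. 2022, Chaintreau et al. 2025). To our knowledge, ours are the first bounds on the size of this loss that require no functional form for scores or costs, and the first that can be computed from outcomes observed before the intervention.

Section 2 sets up the model. Section 3 studies individual firms, and Section 4 compares the two regimes across an industry. Sections 5 and 6 vary the mandate and the baseline. Section 7 discusses related work. Proofs are in the appendices.

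## 2. Model

Candidates are good or bad, and belong to a protected group $p$ or a regular group $r$. Accepting a fraction $x$ of the good candidates and a fraction $y$ of the bad candidates in group $g$ earns $\alpha_gx-\beta_gy$ per unit of firm size. The constants $\alpha_g,\beta_g>0$ absorb group shares and base rates.

A firm chooses a learning effort $s$ from a compact set $S\subset\mathbb R$, at a continuous cost $\tau(s)$. Let $y_g(x;s)$ be the least false positive rate attainable at coverage $x\in[0,1]$, with randomization allowed. It is convex in $x$ and satisfies $0\le y_g\le x$. We assume it is jointly continuous. We call $(S,\tau,y_p,y_r)$ a *technology*. The revenue

$$\pi_g(x;s)=\alpha_gx-\beta_gy_g(x;s)$$

is concave in $x$. Let $\phi_g(s)$ be its largest maximizer. We maintain two assumptions.

**Assumption 1.** *Learning improves the algorithm: $y_g(x;s)$ is nonincreasing in $s$.*

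**Assumption 2.** *The protected group is behind and gains from learning: $\phi_p(s)\le\phi_r(s)$, and $\phi_p$ is nondecreasing.*

When $\beta_p/\alpha_p\ge\beta_r/\alpha_r>1$, both assumptions hold for the uniform scores of Fu et al. They also hold for unit-variance Gaussian scores whose mean separations $\delta_p(s)\le\delta_r(s)$ increase with effort, since then $\phi_g=\Phi\big(\delta_g/2-\log(\beta_g/\alpha_g)/\delta_g\big)$.

Firms share the technology and serve separate pools of candidates with the same composition. A firm of size $m>0$ earns

$$m\,[\pi_p(x_p;s)+\pi_r(x_r;s)]-\tau(s).$$

Equivalently, $1/m$ is the firm's price of learning. We compare two regimes.

- **Equal Treatment (ET).** All candidates face the same break-even threshold on their probability of being good, so $x_g=\phi_g(s)$. The firm takes its largest optimal effort. We write $P(m)$ and $R(m)$ for its protected and regular coverage rates.
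- **Equal Opportunity (EO).** The firm must set $x_p=x_r$. Among its optimal plans it takes one with the largest coverage, which we denote by $Q(m)$.

Our ET is the single-threshold rule of Corbett-Davies and Goel (2018), and it maximizes profit. In their formal model, Fu et al. instead put the common threshold on an uncalibrated score. Section 6 treats that baseline.

## 3. Analysis

### 3.1. A Floor on Coverage

Our basic result compares one firm before the mandate with all larger firms after it. Write $u^+=\max\{u,0\}$.

**Theorem 1** *For every technology and every size $m$,*

$$\int_m^\infty\big(P(m)-Q(n)\big)^+\,dn\;\le\;m\,\big(R(m)-P(m)\big).\tag{1}$$

*Moreover, for every $n>m$,*

$$Q(n)\;\ge\;P(m)-\frac{m}{n-m}\big(R(m)-P(m)\big).\tag{2}$$

To see the intuition, let $\sigma$ be firm $m$'s marginal revenue from regular coverage at the level $P$. The firm could comply by cutting regular coverage from $R$ to $P$, which costs at most $m\sigma(R-P)$. Retreating to a worse algorithm with common coverage $Q<P$ sacrifices at least a further $\sigma(P-Q)$ per unit of size, while the saving in learning cost does not grow with size. Thus a large $\sigma$ makes compliance expensive, but makes retreat expensive in the same proportion.

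### 3.2. What an Audit Can Guarantee

Suppose the regulator observes firms of sizes $m_1<\dots<m_N$ under ET, with rates $0<P_1\le\dots\le P_N$ and $P_i<R_i\le1$. Inequality (2) extracts all that these data say about the worst case at any given firm.

**Theorem 2** *For every size $M$, the infimum of $Q(M)$ over all payoffs and technologies that reproduce the observations is*

$$\max\Big\{0,\ \max_{i:\,m_i<M}\frac{MP_i-m_iR_i}{M-m_i}\Big\}.\tag{3}$$

*The infimum is the same if we fix any payoffs with $\alpha_p=\alpha_r<\beta_p=\beta_r$ and require $y_r\le y_p$.*

In particular, nothing can be guaranteed at the smallest firm, however small its gap. A subsidy changes this. If the state pays a share $\lambda\in(0,1)$ of learning costs, firm $m$ behaves like firm $m/(1-\lambda)$. Substituting into (2) gives the following.

**Corollary 1** *Under EO with a subsidy at rate $\lambda$, protected coverage at any firm is at most $\frac{1-\lambda}{\lambda}(R-P)$ below its unsubsidized ET level. The rejection rate of good protected candidates therefore grows by a factor of at most $1/\lambda$.*

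## 4. Comparisons

Let $\mu$ be the distribution of the size of the firm that a random candidate applies to. Define the *average gap* and the *gross loss* by

$$G=\int(R-P)\,d\mu,\qquad H=\int(P-Q)^+\,d\mu .$$

The gross loss gives no credit for firms at which EO helps the protected group, so it also bounds the net loss.

Call $\mu$ *$\Lambda$-dispersed* if $\log m$ has a density of at most $1/\Lambda$. The leading example is Zipf's law, which describes U.S. firm sizes well (Axtell 2001). If the density of firms is proportional to $m^{-2}$ on $[1,e^\Lambda]$, then $\log m$ is uniform on $[0,\Lambda]$ under $\mu$. We call this the *Zipf industry of width $\Lambda$*.

### 4.1. Impact on the Protected Group

Let $\psi(u)=e^u-1-u$.

**Theorem 3** *In every $\Lambda$-dispersed industry, for every technology,*

$$\psi(\Lambda H)\le\Lambda G.\tag{4}$$

*Consequently,*

$$H\le\sqrt{\frac{2G}{\Lambda}}\qquad\text{and}\qquad H\le\frac{\log(1+\Lambda)}{\Lambda}.\tag{5}$$

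The mandate does harm by raising the size at which firms reach a given level of coverage. By (1), a long delay is possible only if the smaller firms affected have a gap that grows exponentially with the delay, measured in log size. The observed gap thus acts as a budget for delay. The next result shows that almost all of this budget can be spent.

**Theorem 4** *Consider the Zipf industry of width $\Lambda$, with $\alpha_p=\alpha_r<\beta_p=\beta_r$. For an integer $N\ge1$, put $d=\Lambda/N$ and $A=1-(1-e^{-d})^N$. There is a sequence of technologies along which*

$$(\Lambda H,\ \Lambda G)\to\big(Ad,\ A\psi(d)\big).$$

*It follows that:*

1. *No continuous function exceeding $\psi$ at any point can replace it in (4) for all $\Lambda$.*
2. *For each $\Lambda$, the constant $2$ in (5) is best possible.*
3. *The supremum of $H$ over technologies is $(1+o(1))(\log\Lambda)/\Lambda$ as $\Lambda\to\infty$.*

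The square root carries a warning. In an industry that is already almost fair, the mandate can cost the protected group an arbitrarily large multiple of the gap it was meant to close.

### 4.2. Uniform Scores

In Fu et al., bad and good candidates have scores $U[0,1-u_g]$ and $U[u_g,1]$, where $u_g=\gamma_gs$. We allow any continuous nondecreasing learning curves $0\le u_p(s)\le u_r(s)\le\frac12$ and any cost. Then

$$y_g(x;s)=\big(x-a_g(s)\big)^+,\qquad a_g=\frac{u_g}{1-u_g}.$$

Assume $\beta_g>\alpha_g$, so that $\phi_g=a_g$. Define

$$t_0=\frac{\alpha_r}{\alpha_p+\alpha_r},\qquad t_1=\frac{(\alpha_p+\alpha_r-\beta_p)^+}{\alpha_p+\alpha_r}<t_0,\qquad\rho(x)=\frac{x+t_0(1-x)}{x+t_1(1-x)}.$$

**Theorem 5** *For every size distribution $\mu$, the supremum of $H$ over all learning curves and costs is*

$$C(\mu)=\sup_{0<x<1,\ m>0}\ x\cdot\mu\big([m,\rho(x)m)\big).$$

*If $\mu$ is $\Lambda$-dispersed, then $H\le\Lambda^{-1}\sup_x x\log\rho(x)\le1/(e\Lambda)$.*

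The worst case is one algorithm that recognizes all good regular candidates and a fraction $x$ of good protected candidates. EO multiplies its break-even size by $\rho(x)$, and the firms in between withdraw. The content of the theorem is that no menu of intermediate algorithms can do more damage. For $\Lambda=\log10^4$, the bound $1/(e\Lambda)$ is below $0.04$.

## 5. A General Fairness Notion

Many standards ask for less than equality. Consider a mandate $x_p\ge h(x_r)$, where $h$ is continuous, convex and nondecreasing, with $h(0)\le0$. Examples are a four-fifths rule for coverage, $h(x)=0.8x$, and an additive tolerance, $h(x)=x-\varepsilon$. Let $Q(m)$ now be the largest protected coverage among optimal compliant plans.

**Proposition 1** *Inequalities (1), (2) and (4) hold under this mandate, with the gap $R-P$ replaced by the violation $(h(R)-P)^+$.*

Thus the possible harm is governed by how far firms currently are from compliance.

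## 6. Robustness Check: A Common Threshold on Raw Scores

Return to the scores of Section 4.2, and suppose the baseline applies one threshold to the raw score. Take the main case of Fu et al., with $\beta_p<\alpha_p+\alpha_r$. They show that the optimal common threshold is then $1-u_r$. The resulting coverage rates are $\hat R=a_r$ and $\hat P=u_r/(1-u_p)$, evaluated at the effort the firm chooses under this baseline. Define $\hat G$ and $\hat H$ from these rates.

**Proposition 2** *Let $K=(\beta_p-\alpha_p)/(\alpha_p+\alpha_r-\beta_p)$. For all learning curves and costs,*

$$\int_m^\infty\big(\hat P(m)-Q(n)\big)^+dn\le Km\big(\hat R(m)-\hat P(m)\big).$$

*In a $\Lambda$-dispersed industry, $\psi(\Lambda\hat H)\le K\Lambda\hat G$, and so $\hat H\le\sqrt{2K\hat G/\Lambda}$.*

Some restriction on payoffs is needed for this baseline. In the intermediate case of Fu et al., EO lowers protected coverage even when the algorithm is held fixed. Dispersion in size cannot limit that loss.

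## 7. Conclusion

The loss that equal opportunity causes through reduced learning can be bounded without knowing the learning technology. Audits of smaller firms give guarantees for larger ones, and the size distribution turns these into a guarantee for the industry.

Besides Fu et al. (2022), the closest work is Chaintreau et al. (2025). In a data market with power-law learning curves, they show that a balanced-data requirement can prevent a small market from forming, while its relative cost vanishes as the market grows. Our inequalities concern a different mandate, hold at every size, and need no parametric curve. Singh et al. (2021) give an example in which fairness strengthens the incentive to acquire information. Liu et al. (2018) and Ben-Porat et al. (2021) study harm to the protected group when the firm's information is given. Bachmat and Livni Navon (2026) and Jabbari and Wang (2026) bound the cost of fairness to the decision-maker's objective.

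Several of our tools are borrowed. Bounding a firm's behavior by revealed preference follows Varian (1984), and we use a standard envelope argument (Milgrom and Segal 2002). Inequality (2) has the form of a resource augmentation bound, as in Roughgarden and Tardos (2002). The idea of converting such a bound into a guarantee at most resource levels is due to Young (2002); see Roughgarden (2020). The summation by parts in Theorem 5 is a familiar device from isotonic regression (Barlow et al. 1972).

Our results have limits. Firms differ only in scale and do not compete for candidates, and Assumption 2 is used throughout. For general scores, Theorem 4 establishes sharpness in three limits, but we have not found the exact worst case for every pair $(\Lambda,G)$.

## Appendix A. Proofs of the General Bounds

**Proof of Theorem 1:** Let $b$ be firm $m$'s effort under ET, and write $P=P(m)$ and $R=R(m)$. We may assume $P>0$. Let $\sigma$ be the left derivative of $\pi_r(\cdot\,;b)$ at $P$. It is finite and nonnegative because $0<P\le R=\phi_r(b)$. Put $\Pi(x)=\pi_p(x;b)+\pi_r(x;b)$. By concavity, and because $P$ maximizes $\pi_p(\cdot\,;b)$,

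$$\Pi(x)\le\Pi(P)-\sigma(P-x)\quad\text{for }x\le P,\qquad\pi_r(R;b)\le\pi_r(P;b)+\sigma(R-P).\tag{6}$$

Let $V(n)$ be the optimal EO profit at size $n$, and define

$$F(n)=V(n)-[\,n\Pi(P)-\tau(b)\,].$$

The function $F$ is convex, as a maximum of affine functions. It is nonnegative, since effort $b$ with common coverage $P$ is feasible under EO. Also, $V(m)$ is at most firm $m$'s ET profit, so (6) gives

$$F(m)\le m\sigma(R-P).\tag{7}$$

Let $s$ be firm $n$'s effort under EO. Then

$$\xi(n)=\pi_p(Q(n);s)+\pi_r(Q(n);s)-\Pi(P)$$

is a subgradient of $F$ at $n$. Both revenues at effort $s$ are nondecreasing on $[0,\phi_p(s)]$, so $Q(n)\ge\phi_p(s)$.

Suppose that $n>m$ and $Q(n)<P$. Then $\phi_p(s)<\phi_p(b)$, and Assumption 2 gives $s<b$. By Assumption 1 and (6),

$$\xi(n)\le\Pi(Q(n))-\Pi(P)\le-\sigma\,(P-Q(n)).\tag{8}$$

The subgradient inequality and (7) now yield

$$m\sigma(R-P)\ge F(m)\ge F(n)+\sigma(n-m)(P-Q(n)).\tag{9}$$

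If $\sigma=0$, then (9) forces $F(n)=0$. Coverage $P$ is then optimal for firm $n$, contradicting the maximality of $Q(n)$. So in this case $Q(n)\ge P$ for all $n>m$, and both claims hold.

If $\sigma>0$, then (9) gives (2). Since $F$ is convex and $F'=\xi$ almost everywhere, (8) gives

$$\sigma\int_m^\infty(P-Q(n))^+dn\le\int_m^\infty(-F'(n))^+dn=F(m)-\inf_{n\ge m}F(n)\le m\sigma(R-P).$$

This proves (1). ∎

**Proof of Theorem 3:** Dispersion means that $dn\ge\Lambda n\,\mu(dn)$. Hence (1) implies

$$R(m)-P(m)\ge\Lambda\int_{n>m}\frac nm\,\big(P(m)-Q(n)\big)^+\mu(dn).$$

For $x\in(0,1]$, let $B_x=\{m:Q(m)<x\le P(m)\}$ and $d(x)=\Lambda\mu(B_x)$. Then $\int_0^1d(x)\,dx=\Lambda H$. If $m,n\in B_x$, then $Q(n)<x\le P(m)$. Therefore

$$(P(m)-Q(n))^+\ge\int_0^1\mathbf 1\{m,n\in B_x\}\,dx.$$

Integrating over $m$, we obtain

$$\Lambda G\ge\int_0^1\Big[\Lambda^2\iint_{m<n,\ m,n\in B_x}\frac nm\,\mu(dm)\,\mu(dn)\Big]dx.$$

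Fix $x$ and put $w(m)=\Lambda\mu(B_x\cap(0,m])$. Dispersion gives $\log(n/m)\ge w(n)-w(m)$ for $m<n$. Since $\mu$ has no atoms, $w$ carries the restriction of $\Lambda\mu$ to $B_x$ onto Lebesgue measure on $[0,d(x)]$. The bracket is thus at least

$$\iint_{0<w<w'<d(x)}e^{w'-w}\,dw\,dw'=\psi(d(x)).$$

Jensen's inequality gives (4). The first bound in (5) follows from $\psi(u)\ge u^2/2$. For the second, note that $G\le1-\int P\,d\mu\le1-H$. Substituting into (4) gives $e^{\Lambda H}\le1+\Lambda$. ∎

**Proof of Proposition 1:** For $x\ge0$, let

$$\tilde\pi_r(x;s)=\max\{\pi_r(z;s):z\in[0,1],\ h(z)\le x\}.$$

This function is concave in $x$ and nondecreasing in both arguments. The regulated firm solves the EO problem with $\tilde\pi_r$ in place of $\pi_r$. Let $\sigma$ be the left derivative of $\tilde\pi_r(\cdot\,;b)$ at $P$. The first inequality of (6) holds as before, and the second becomes

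$$\pi_r(R;b)\le\tilde\pi_r(\max\{P,h(R)\};b)\le\tilde\pi_r(P;b)+\sigma\,(h(R)-P)^+.$$

The remaining steps for (1), (2) and (4) are unchanged. ∎

**Proof of Proposition 2:** Put $\sigma=\alpha_p+\alpha_r-\beta_p>0$. At effort $s$, EO yields coverage $a_r(s)$ and revenue $U(s)=\sigma a_r(s)+\beta_pa_p(s)$. Since $a_p\le\hat P\le a_r$, the common raw threshold at the same effort yields revenue $U(s)+(\beta_p-\alpha_p)(\hat R-\hat P)\ge U(s)$.

Let $b$ be firm $m$'s baseline effort, and put $F(n)=V(n)-nU(b)+\tau(b)$. Then $F$ is convex and nonnegative, and $F(m)\le m(\beta_p-\alpha_p)(\hat R(m)-\hat P(m))$.

If $Q(n)<\hat P(m)$, then firm $n$'s effort $s$ satisfies $a_r(s)<a_r(b)$, so $s<b$. The subgradient $U(s)-U(b)$ is then at most $-\sigma(\hat P(m)-Q(n))$. Integrating as in Theorem 1 proves the first claim. The proof of (4) used only (1), so the rest follows. ∎

## Appendix B. Proofs of Sharpness

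Theorems 2 and 4 use one construction. A *schedule* has blocks $k=0,\dots,L$, with *anchors* $0=z_0<\dots<z_L<1$ and *entry sizes* $0=n_0<\dots<n_L$. Block $k$ has a finite, possibly empty, list of *upgrades* $(\theta,P,R)$ with $\theta>0$ and $z_k<P\le R\le1$. Along the list $P$ is nondecreasing, and $P\le z_{k+1}$ if $k<L$. An upgrade's *cutoff* is $\theta$ under ET, and under EO it is

$$\theta'=\theta\,\frac{R-z_k}{P-z_k}.$$

**Lemma 1** *Let $\alpha_p=\alpha_r<\beta_p=\beta_r$, and fix a schedule. There are technologies with $y_r\le y_p$, indexed by a large number $W$, with the following property. Fix a regime and a size $m$ that is neither an entry size nor a cutoff for that regime. For all large $W$, firm $m$ selects the last block $k$ with $n_k<m$, and within it the last upgrade whose cutoff is below $m$. Its coverage rates are then $(P,R)$ under ET and $P$ under EO. If there is no such upgrade, both rates equal $z_k$.*

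**Proof:** Assign the weights $W,W^2,W^3,\dots$ in this order: the upgrades of block 0, anchor 0, the upgrades of block 1, anchor 1, and so on. Let $w_k$ be the weight of anchor $k$, and let $J$ be $W$ times the largest weight. To an upgrade of weight $w$ in block $k$, associate an algorithm with

$$\begin{aligned}
\pi_p(x)&=-J(x-P)^+,\\
\pi_r(x)&=w_k\min\{x,z_k\}+w(\min\{x,R\}-z_k)^+-(x-R)^+,\\
\tau&=n_kw_kz_k+\theta w(R-z_k).
\end{aligned}$$

To anchor $k$, associate the same formulas with $P=R=z_k$. Order the efforts as anchor 0, its upgrades, anchor 1, its upgrades, and so on.

These revenues are concave, vanish at zero, and satisfy $\pi_p\le\pi_r$. Their largest maximizers are $P$ and $R$, so Assumption 2 holds. Clearly $\pi_p$ is nondecreasing in effort. For $\pi_r$, use the following inequalities, valid for $0\le z<R\le1$ and $x\in[0,1]$:

$$\big(w(R-z)-1\big)(x-z)^+\le w(\min\{x,R\}-z)^+-(x-R)^+\le w(x-z)^+.$$

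For large $W$, they show that $\pi_r$ is nondecreasing in effort within a block. Taking $z=0$ and $R=z_{k+1}$ shows that anchor $k+1$ has $\pi_r\ge(w_{k+1}z_{k+1}-1)x\ge w_kx$. This dominates every $\pi_r$ in block $k$, so Assumption 1 holds.

Now multiply all revenues and costs by $\varepsilon=(\beta_p-\alpha_p)/J$, which changes no decision. For large $W$, the functions $y_g=(\alpha_gx-\varepsilon\pi_g)/\beta_g$ are convex with slopes in $[0,1]$. They therefore define a technology.

Since $J$ exceeds every slope of $\pi_r$, each algorithm is run at coverage $P$ under EO. Before rescaling, anchor $k$ earns $w_kz_k(m-n_k)$ in both regimes. An upgrade adds $w(R-z_k)(m-\theta)$ under ET, and $w(P-z_k)(m-\theta')$ under EO.

Compare leading powers of $W$, with $k$ the last block such that $n_k<m$. Every algorithm in a later block makes a loss, while anchor $k$ does not. If $k\ge1$, anchor $k$ also beats every algorithm in an earlier block. Within block $k$, the last upgrade with a positive increment is best, and the anchor is best if there is none. ∎

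The examples can also be given a continuum of efforts and a linear cost. Label each algorithm by its cost, which is strictly increasing for large $W$, and interpolate $y_g$ linearly in $s$. Both assumptions are preserved. Profit at fixed coverage rates is affine between labels, so the chosen rates do not change.

**Proof of Theorem 2:** Call the expression in (3) $z^*$. By (2), $Q(M)\ge z^*$.

For the converse, choose $z>z^*$ arbitrarily close to $z^*$ and different from every $P_i$. If $z^*=0$, take $z<P_1$. Otherwise $z^*<P_j$ for a maximizing index $j$, and we take $z<P_j$. In both cases, every firm with $P_i<z$ is smaller than $M$ and smaller than every firm with $P_i>z$.

Use two blocks, with $z_1=z$. Choose $n_1>0$ above the sizes of the firms with $P_i<z$, and below both $M$ and the remaining sizes. Give firm $i$ an upgrade $(\theta_i,P_i,R_i)$ with $\theta_i$ just below $m_i$. Place it in block 0 if $P_i<z$, and in block 1 otherwise. By Lemma 1, the observations are reproduced for large $W$.

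For every upgrade in block 1,

$$m_i(R_i-z)>M(P_i-z).$$

This follows from $z>z^*$ when $m_i<M$, and from $R_i>P_i$ when $m_i\ge M$. So, for $\theta_i$ close enough to $m_i$, all EO cutoffs in block 1 exceed $M$. Lemma 1 gives $Q(M)=z$. ∎

**Proof of Theorem 4:** Put $z_k=1-(1-e^{-d})^k$ and $\delta_k=z_{k+1}-z_k=e^{-d}(1-z_k)$. Use blocks $k=0,\dots,N-1$, with $n_k=e^{kd}$ for $k\ge1$. Fix an integer $\ell$. For $j=0,\dots,\ell-1$, give block $k$ the upgrade

$$\theta=e^{(k+j/\ell)d},\qquad P=z_{k+1},\qquad R=z_k+\delta_k\,e^{(k+1)d}/\theta.$$

Here $P<R\le z_k+\delta_ke^d=1$, and every EO cutoff in block $k$ equals $e^{(k+1)d}$.

Let $W\to\infty$ and then $\ell\to\infty$. By Lemma 1, for almost every $m\in(e^{kd},e^{(k+1)d})$,

$$P(m)-Q(m)\to\delta_k,\qquad R(m)-P(m)\to\delta_k\big(e^{(k+1)d}/m-1\big).$$

Integrate against $dm/m$ and use $\sum_k\delta_k=A$. Bounded convergence gives $\Lambda H\to Ad$ and $\Lambda G\to A\psi(d)$.

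For part 1, fix $d$ and let $N\to\infty$, so that $A\to1$.

For part 2, fix $\Lambda$ and let $N\to\infty$. Then $A\to1$ and $d\to0$, so the limiting value $Ad^2/\psi(d)$ of $\Lambda H^2/G$ tends to 2.

For part 3, take $N=\lceil\Lambda/(\log\Lambda-2\log\log\Lambda)\rceil$. Then $d\sim\log\Lambda$ and $Ne^{-d}\ge\log\Lambda$, so $A\to1$. The matching upper bound is (5). ∎

## Appendix C. Proof of Theorem 5

Normalize $\alpha_p+\alpha_r=1$, and index ET by $j=0$ and EO by $j=1$. Under EO, revenue has slope $1$ on $[0,a_p]$, slope $1-\beta_p$ on $[a_p,a_r]$, and negative slope thereafter. Hence the optimal revenue at a given effort in regime $j$ is

$$U_j=(1-t_j)a_p+t_ja_r.$$

**Lower bound.** Offer $(a_p,a_r)=(0,0)$ at no cost, and $(x,1)$ at cost $m(x+t_0(1-x))$. Every firm with size in $[m,\rho(x)m)$ then has $P=x$ and $Q=0$.

**Reduction to a finite menu.** Let $s_j(m)$ be the largest maximizer of $mU_j-\tau$. Since $Q(m)\ge a_p(s_1(m))$, it suffices to show that

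$$\int\big(a_p(s_0(m))-a_p(s_1(m))\big)^+\mu(dm)\le C(\mu).\tag{10}$$

Along empirical measures of $\mu$, both sides converge almost surely, by the strong law of large numbers and the Glivenko–Cantelli theorem. So we may assume that $\mu$ has finite support.

Keep only the efforts $s_j(m)$ with $m$ in the support, and number them $0,\dots,N$ in increasing order. Their costs $\tau_i$ strictly increase, since an effort that costs at least as much as a higher one is never a largest maximizer. Replace $a_p$ and $a_r$ at effort $i$ by $x_i=a_p+\varepsilon i$ and $v_i=a_r+\varepsilon i$, and define $U_j(i)$ accordingly. For small $\varepsilon>0$, no choice on the support changes, and the left side of (10) does not fall. All increments $\Delta x_i=x_i-x_{i-1}$ and $\Delta v_i$ are now positive, and $\sum_i\Delta v_i\le1+N\varepsilon$.

**Adoption sizes.** For each $j$, take the lower convex envelope of the points $(U_j(i),\tau_i)$. Let $T_j(i)$ be its value at $U_j(i)$, and $m_j(i)$ its slope between $U_j(i-1)$ and $U_j(i)$. Then:

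- $m_j(i)$ is positive and nondecreasing in $i$;
- firm $m$ chooses an index of at least $i$ exactly when $m\ge m_j(i)$;
- $T_j(i)\le\tau_i$, with equality at $i=0$, at $i=N$, and whenever $m_j(i)<m_j(i+1)$.

Let $I=\{i:m_1(i)>m_0(i)\}$. The left side of (10) is at most

$$\sum_{i\in I}\Delta x_i\;\mu\big([m_0(i),m_1(i))\big).\tag{11}$$

We claim that $t_1m_1(i)<t_0m_0(i)$ for every $i$. This is clear if $t_1=0$. Otherwise, put $n=m_0(i)t_0/t_1$. The sequence $nU_1-m_0(i)U_0$ is a positive multiple of $(x_k)$, so it is strictly increasing. It remains so for slightly smaller $n$. An EO firm of that smaller size therefore chooses an index at least as high as the ET firm of size $m_0(i)$ does. This proves the claim.

For $i\in I$, suppress the argument $i$ and define

$$z_i=\frac{t_0m_0-t_1m_1}{(1-t_1)m_1-(1-t_0)m_0}.$$

The denominator exceeds the positive numerator by $m_1-m_0$, so $0<z_i<1$. Rearranging gives $\rho(z_i)=m_1/m_0$. Thus (11) is at most $C(\mu)\sum_{i\in I}\Delta x_i/z_i$.

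**Summation by parts.** Put $w_i=1/(t_0m_0(i)-t_1m_1(i))$ for $i\in I$, and $w_i=0$ otherwise. On the region $t_1m_1<t_0m_0$, this weight is nonincreasing in $m_0$ and nondecreasing in $m_1$. Let $E_i=T_1(i)-T_0(i)$. Then $E_0=E_N=0$, and

$$\Delta E_i=\big[(1-t_1)m_1-(1-t_0)m_0\big]\Delta x_i-\big[t_0m_0-t_1m_1\big]\Delta v_i.$$

Consequently,

$$\sum_{i\in I}\Big(\frac{\Delta x_i}{z_i}-\Delta v_i\Big)=\sum_{i=1}^Nw_i\,\Delta E_i=-\sum_{i=1}^{N-1}E_i\,(w_{i+1}-w_i).\tag{12}$$

If $E_i>0$, then $T_0(i)<\tau_i$, so $m_0(i+1)=m_0(i)$ and $w_{i+1}\ge w_i$. If $E_i<0$, then $T_1(i)<\tau_i$, so $m_1(i+1)=m_1(i)$ and $w_{i+1}\le w_i$. Hence (12) is nonpositive, and $\sum_{i\in I}\Delta x_i/z_i\le1+N\varepsilon$. Letting $\varepsilon\to0$ proves (10).

Finally, dispersion gives $\mu([m,\rho(x)m))\le\log\rho(x)/\Lambda$. Since $\rho(x)\le1/x$ and $x\log(1/x)\le1/e$, the last assertion follows. ∎
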